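\documentclass[authoryear,preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\x}{{\mathbf{x}}}
\newcommand{\z}{{\mathbf{z}}}
\newcommand{\hz}{\hat{\mathbf{z}}}
\newcommand{\E}{{\rm E}}
\newcommand{\I}{{\rm I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pv}{{\rm pv}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cS}{{\mathcal{S}}}
\newcommand{\bX}{{\mathbb{X}}}
\newcommand{\bY}{{\mathbb{Y}}}
\newcommand{\bZ}{{\mathbb{Z}}}

\begin{document}

\begin{frontmatter}
\title{Sharp Thresholds for Choosing the Weight in Sliced Inverse Moment
Regression by $p$-Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sliced Inverse Moment Regression (SIMR) mixes two candidate matrices with a
weight $\alpha$. Ye and Yang recommend choosing $\alpha$ by the $p$-values of
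their weighted chi-squared tests. We determine limits of this recommendation
for a fixed regression of dimension $d$ with $p\to\infty$ normal predictors, a
fixed number $H>d$ of slices that together recover all directions, and $s\ge1$
directions visible only to the second inverse moment. If $n\gg p^{4/3}$, there
is an exact boundary among the weights with $1-\alpha$ of order $p/n$. On one
side the test keeps its level asymptotically, and on the other it rejects the
true dimension with probability tending to one. A search over all weights then
reports a dimension of at least $H+s-1$, however fast $n$ grows. If $d$ is
known, $s\ge2$ and $n\gg p^{4/3}\log p$, the weight with the smallest $p$-value
in an interval $[\alpha_0,1]$ gives a consistent estimate when $\lim n/p^{5/3}$
is above an explicit constant, and a pure noise direction when it is below.
Trimming the search near $\alpha=1$ lowers the requirement for consistency to
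$n\gg p$, and this exponent is optimal. Both failures occur in the simulation
model of Ye and Yang once irrelevant predictors are added. With two slices and
a weak signal, even the fixed weight $\alpha=0.9$ permits a limiting size of
$0.96$ at nominal level $0.05$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider the regression of a response $y$ on a predictor $\x\in\mathbb{R}^p$,
and let $\z$ be the standardized predictor. The {\it central dimension
reduction subspace} (CDRS) is the smallest subspace ${\rm Span}\{\gamma\}$ such
that $y$ and $\z$ are independent given $\gamma'\z$ \citep{cook1998}. From $n$
observations one wants to learn this subspace and its dimension $d$.

Sliced Inverse Regression \citep[SIR;][]{li1991} uses $\E(\z|y)$ and misses
directions on which $y$ depends symmetrically. The second inverse moment can
find them \citep{cook1991}, so it is natural to mix the two moments. The mixing
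weight has been chosen by the bootstrap \citep{ye2003}, by cross-validation
\citep{gannoun2003}, and with the guidance of simulations \citep{zhu2007}.
\citet{ye2010} introduced Sliced Inverse Moment Regression (SIMR), which gives
weight $\alpha$ to the SIR matrix and weight $1-\alpha$ to
$\E\{[\E(\z\z'|y)-\I]^2\}$. Extending \citet{bura2001}, they derived a weighted
chi-squared test of dimension for each $\alpha$, and they proposed to let the
$p$-values choose $\alpha$. In their simulations, with $p=4$ and a grid of
weights ending in $0.95$, $0.99$ and $1$, this criterion roughly kept the
nominal level and was about as accurate as the bootstrap. Their limit theorem
holds for fixed $p$, fixed $\alpha$ and a fixed regression. We know of no
theory for the criterion itself.

The closest theoretical work concerns general tests of rank. The SIMR test is
of the type studied by \citet{robin2000} and \citet{bura2011}.
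\citet{chen2019} showed that the tests of \citet{robin2000} and
\citet{kleibergen2006} can over-reject for a matrix of fixed size whose rank is
smaller than the hypothesized one. It is also familiar from principal component
analysis that unequal noise variances can displace signal eigenvectors
\citep{zhang2022}. For SIR alone, \citet{lin2018} identified $p/n\to0$ as the
condition for consistency.

This article finds exact thresholds for the SIMR test and the $p$-value
criterion with normal predictors and a fixed number of slices. We analyze the
procedure as it was proposed, with sample standardization, slices formed by
sorting, estimated chi-squared weights, and Satterthwaite's approximation. In
contrast with the setting of \citet{chen2019}, the true rank equals the
hypothesized one, and still the rejection probability can tend to one. When at
least two directions are invisible to SIR, the criterion also moves the sample
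size needed for estimation from order $p$ to order $p^{5/3}$.

In Section~2, we state the assumptions and describe the procedure. In
Section~3, we study the candidate matrix and the test near $\alpha=1$. In
Section~4, we give the two thresholds, for $n\gg p^{4/3}$ and
$n\gg p^{4/3}\log p$ respectively, and show how much a restricted search gains.
In Section~5, we apply the results to the simulation model of \citet{ye2010},
and give examples in which $\alpha$ or $p$ stays fixed. Section~6 discusses
what remains open. All proofs are in the Appendix.

\section{Dimension Reduction Context}

\subsection{Assumptions}

We observe $n$ i.i.d.\ copies of $(y,\x)$, sort them by $y$, and form $H$ slices
of size $n/H$. Let $\tilde y$ indicate the corresponding population slice, of
probability $1/H$, and put
\[
M_1=\frac1H\sum_h\E(\z|\tilde y=h)\E(\z|\tilde y=h)',\qquad
M_2=\frac1H\sum_h[\E(\z\z'|\tilde y=h)-\I]^2 .
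\]
Let $\cS_1={\rm Span}\{M_1\}$ have dimension $r$. Let $\cS_0$ be its orthogonal
complement in the CDRS, of dimension $s=d-r$. The orthogonal projections on
$\cS_1$, $\cS_0$ and the CDRS are $P_1$, $P_0$ and $P_\gamma=\gamma\gamma'$.
In Sections~3 and~4 we assume:
\begin{itemize}
\item[(A1)] $\x$ is nonsingular normal, with unknown mean and covariance. The
distribution of $y$ is continuous. Neither $H\ge d+1$ nor the law of
$(y,\gamma'\z)$ changes with $n$ or $p$.
\item[(A2)] $s\ge1$, $\E(P_0\z|y)=0$, and $M_1+M_2$ has rank $d$.
\item[(A3)] $p\to\infty$ and $n/p\to\infty$.
\end{itemize}
Thus the regression is fixed and irrelevant predictors are added. By (A2), SIR
misses $s$ directions while SIMR recovers the whole CDRS for every
$\alpha\in(0,1)$. The strengths of those $s$ directions are the nonzero
eigenvalues
\[
\kappa_1\ge\cdots\ge\kappa_s>0\qquad\mbox{of}\qquad M_0=P_0M_2P_0 .
\]
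We write $K=H-1$ and $q=K-r\ge s$. The operator and Frobenius norms are
$\|\cdot\|$ and $\|\cdot\|_F$, and matrix remainders are in operator norm.
The standard normal distribution function is $\Phi$, with upper
$\eta$-quantile $z_\eta$.

The procedure is affine equivariant. We may therefore take $\x=\z$, with
$\cS_0$ spanned by the first $s$ coordinates and $\cS_1$ by the next $r$. Two
sample standardizations differ by a rotation, so we may also compute the
standardized observations $\hz_i$ by centering and Gram--Schmidt in this order.
The CDRS is then the span of the first $d$ coordinates in both scales. Angles in
the two scales agree asymptotically, since the sample covariance matrix tends
to $\I$ under (A3).

\subsection{SIMR and Its Weighted Chi-Squared Tests}
\label{sectest}

It is convenient to use slice contrasts. Choose
$u(1),\ldots,u(H)\in\mathbb{R}^K$ with $\sum_hu(h)=0$ and
$H^{-1}\sum_hu(h)u(h)'=\I$, so that $|u(h)|^2=K$. Let $h_i$ be the slice of
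observation $i$, let $u_i=u(h_i)$, and write $\av{\cdot}$ for the average over
$i$. Define
\[
A=(a_1,\ldots,a_K)=\sqrt n\,\av{\hz_iu_i'},\qquad
D=(D_1,\ldots,D_K),\quad D_k=\sqrt n\,\av{u_{ik}\hz_i\hz_i'},
\]
and, for $\alpha\in(0,1]$,
\[
t=\frac{1-\alpha}{\alpha},\qquad \tau=\frac{tn}{p},\qquad
U=(\sqrt t\,D,\ A),\qquad G=UU'=AA'+tDD' .
\]
The sample SIMR matrix is $(\alpha/n)G$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be
the eigenvalues of $G$, and let $v_l$ and $w_l$ be the left and right singular
vectors of $U$. The estimated CDRS is ${\rm Span}\{v_1,\ldots,v_d\}$, with
projection $\hat P(\alpha)$.

The statistic for testing dimension $j$ is $\Lambda_j=\sum_{l>j}\lambda_l$. To
describe its reference law, let $\bar\z_h$ and $B_h$ be the slice means of
$\hz_i$ and $\hz_i\hz_i'$. Put
\begin{align*}
X_i&=(\hz_i-\bar\z_{h_i})u_i',\qquad Y_i=(Y_{i1},\ldots,Y_{iK}),\qquad
\Psi_i=(\sqrt t\,Y_i,\ X_i),\\
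Y_{ik}&=u_{ik}(\hz_i\hz_i'-B_{h_i})-n^{-1/2}(a_k\hz_i'+\hz_ia_k').
\end{align*}
With $Q=Q_j=\I-\sum_{l\le j}v_lv_l'$ and $R=\I-\sum_{l\le j}w_lw_l'$, the
estimated chi-squared weights are the eigenvalues of
\begin{equation}
\hat W=\av{{\rm Vec}(Q\Psi_iR)\,{\rm Vec}(Q\Psi_iR)'}.
\label{what}
\end{equation}
This is the plug-in estimate of \citet[Theorem 2]{ye2010}, with all sample
moments taken as averages and the common factor $\alpha$ removed (see the
Appendix). Let
\[
T_1=\tr\hat W,\qquad T_2=\tr\hat W^2,\qquad \nu=T_1^2/T_2,\qquad
\Delta_j=\Lambda_j-T_1 .
\]
Their $p$-value, based on \citet{satterthwaite1941}, is
\[
\pv_j(\alpha)=\Pr\{\chi^2_\nu>\nu(1+\Delta_j/T_1)\mid\mbox{data}\}.
\]

\subsection{The $p$-Value Criterion}

At level $\eta$, a weight $\alpha$ reports the smallest $j$ that it does not
reject. The criterion of \citet[Sections 4.4 and 5.2]{ye2010} takes the largest
reported dimension $\hat d$, and then the weight with the smallest
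$\pv_{\hat d-1}$.

We study the two steps separately, and give the second step the true $d$. Fix
any $\alpha_0\in(0,1)$ and let $\hat\alpha$ minimize $\pv_{d-1}$ over
$[\alpha_0,1]$. It is enough that $\pv_{d-1}(\hat\alpha)$ be at most twice the
infimum.

\section{SIMR near $\alpha=1$}

\subsection{The Estimated Chi-Squared Weights}

Split $w_l$ into its first $pK$ entries $w_l^D$ and its last $K$ entries
$w_l^A$, and put
\[
F=\sum_{l\le j}w_l^A(w_l^A)',\qquad \omega=\sum_{l\le j}|w_l^A||w_l^D|,\qquad
m=\max_i|\hz_i|^2 .
\]
\begin{lemma}
Fix $j$. Uniformly in $t\ge0$,
\begin{equation}
T_1=tKp^2+p\tr(\I-F)+O_p\big(1+tm+\omega\sqrt{tmp}\big),
\label{tone}
\end{equation}
and the remainder is $o_p(p+tn)$. Moreover,
\begin{equation}
T_2=p\|\I-F\|_F^2+K^2t^2p^4/n+o_p(p+t^2p^4/n)
\label{ttwo}
\end{equation}
uniformly for bounded $\tau$, and uniformly in $t\ge0$ if $n=o(p^2)$.
\label{lemweights}
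\end{lemma}
For $\tau$ of order one, the two terms in (\ref{ttwo}) have orders $p$ and
$p^6/n^3$. They balance at $n=p^{5/3}$.

\subsection{Signal versus Noise}

Let $L$ be the part of the spectral decomposition of $AA'$ belonging to its $r$
largest eigenvalues. Let $N$ project on the next $q$ eigenvectors.
\begin{lemma}
We have $AA'=L+pN+o_p(p)$ and $\|NP_\gamma\|=o_p(1)$. Suppose that $t$ is
bounded and $\tau\to\tau_0$.

\noindent
(a) If $\tau_0<\infty$, then $\I-Q_r=P_1+o_p(1)$ and
\[
Q_rGQ_r/p=N+\tau_0M_0+o_p(1).
\]
Let $r\le j\le K+s$, with $j\le K$ if $\tau_0=0$. Then $|w_l^A|^2=1+o_p(1)$ for
$l\le r$, $|w_l^A|^2=|Nv_l|^2+o_p(1)$ for $r<l\le j$, and
\begin{equation}
\Delta_j=p\,\tau_0\tr(Q_jM_0)+o_p(p).
\label{excess}
\end{equation}
(b) If $\tau_0=\infty$, then $\hat P(\alpha)=P_\gamma+o_p(1)$ and
$\Delta_{d-1}\le tn\{\kappa_s+o_p(1)\}$.
\label{lemspectrum}
\end{lemma}
After the $r$ directions found by SIR, there are thus $q$ noise eigenvalues near
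$p$ competing with $s$ signal eigenvalues near $p\tau_0\kappa_l$. When noise
ranks higher, the test removes the noise direction and leaves the signal in the
statistic. By (\ref{excess}), a weight can therefore gain significance by
estimating the CDRS badly.

\section{Sharp Thresholds for the $p$-Value Criterion}

\subsection{Testing the Dimension}

\begin{theorem}
Assume (A1)--(A3) and $n/p^{4/3}\to\infty$. Let $\alpha_n$ be nonrandom, with
$(1-\alpha_n)n/p\to\tau_0\in(0,\infty)$.

\noindent
(a) If $\tau_0\kappa_s<1$, then $\pv_j(\alpha_n)\to0$ in probability for every
$j\le H+s-2$, and in particular for the true dimension $j=d$.

\noindent
(b) If $\tau_0\kappa_s>1$, then
$\limsup\Pr\{\pv_d(\alpha_n)\le\eta\}\le\eta$ for every $\eta\in(0,1/2)$.
\label{thmsize}
\end{theorem}
Part (a) also holds if Satterthwaite's approximation is replaced by the weighted
chi-squared law with the estimated weights. The theorem puts no upper bound on
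$n$. A larger sample moves the harmful weights toward one but does not remove
them. Taking $\tau_0=1/(2\kappa_s)$ gives:
\begin{corollary}
Assume (A1)--(A3) and $n/p^{4/3}\to\infty$. If all $\alpha\in[\alpha_0,1)$ are
searched at any fixed level, then $\Pr(\hat d\ge H+s-1)\to1$.
\label{cordim}
\end{corollary}
Note that $H+s-1>d$, and that this bound grows with the number of slices.

\subsection{Estimating the CDRS}

Define $c_*=0$ if $s=1$, and otherwise
\begin{equation}
c_*^3=\max_{1\le l\le s-1}\
\frac{(H-1)^2\,\{(\kappa_l+\cdots+\kappa_s)^2-\kappa_s^2\}}
{(H-d+l-1)\,\kappa_l^2\,\kappa_s^2}\ .
\label{cstar}
\end{equation}
\begin{theorem}
Assume (A1)--(A3), $n/(p^{4/3}\log p)\to\infty$, and
$n/p^{5/3}\to c\in[0,\infty]$.

\noindent
(a) If $c>c_*$, then $\|\hat P(\hat\alpha)-P_\gamma\|\to0$ in probability.

\noindent
(b) If $c<c_*$, then $\|\hat P(\hat\alpha)-P_\gamma\|\to1$ in probability. More
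precisely, the direction $v_{d-1}$ computed at $\hat\alpha$ satisfies
$|P_\gamma v_{d-1}|\to0$ in probability.
\label{thmest}
\end{theorem}

\subsection{Restricting the Search}

The loss in Theorem~\ref{thmest} is caused by the choice of weight.
\begin{proposition}
(a) Assume (A1)--(A3). If $\delta_n\to0$ and $\delta_nn/p\to\infty$, then
\[
\sup_{\alpha_0\le\alpha\le1-\delta_n}\|\hat P(\alpha)-P_\gamma\|\to0
\quad\mbox{in probability.}
\]
(b) Assume (A1), $p\to\infty$ and, in place of (A3), $n\le p/2$. If $\gamma$ is
a uniformly distributed frame, no estimator of $P_\gamma$ is consistent, even
when $\x=\z$ and the law of $(y,\gamma'\z)$ is known.
\label{proprepair}
\end{proposition}
For example, one may take $\delta_n=\sqrt{p/n}$. For $s\ge2$, trimming the search
therefore lowers the exponent of the required sample size from $5/3$ to $1$.
Part (b), a standard invariance argument, shows that no method lowers it further.

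\section{Examples}

\subsection{The Simulation Model of Ye and Yang}

Let $y=2z_1\epsilon+z_2^2+z_3$ with $(\z',\epsilon)'\sim N_{p+1}(0,\I)$.
\citet{ye2010} used this model with $p=4$.
\begin{proposition}
For every $H\ge4$, this model satisfies (A1) and (A2) with $d=3$, $r=1$ and
$s=2$.
\label{propmodel}
\end{proposition}
Suppose that $p\to\infty$ and $n\gg p^{4/3}\log p$. With ten slices, the
unrestricted criterion reports at least eleven directions with probability
tending to one. If it is told that $d=3$, its second direction is asymptotically
orthogonal to $z_1$, $z_2$ and $z_3$ when
\[
\lim\frac{n^3}{p^5}<\frac{(H-1)^2(\kappa_1+2\kappa_2)}{(H-3)\kappa_1\kappa_2^2}\ .
\]
On the same data, the estimate with $\alpha=1/2$ is consistent.

\subsection{A Fixed Weight or a Fixed Number of Predictors}

In Theorem~\ref{thmsize} both $\alpha$ and $p$ vary. Severe over-rejection is
possible with either one held fixed.
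\begin{proposition}
Let $y=\beta z_1^2+\epsilon$ with $(\z',\epsilon)'\sim N_{p+1}(0,\I)$, and let
$H=2$. Consider the level $\eta$ test of the true dimension $d=1$.

\noindent
(a) Fix $\alpha\in(2/3,1)$ and $0<\delta<(1-t)/t$, and let
$\beta=\{\pi\delta p/(8n)\}^{1/2}$. As $n\to\infty$ and then $p\to\infty$, the
rejection probability tends to
\[
\Phi\left(\frac\delta2-\frac1{2(1-t)}-z_\eta\right).
\]
(b) Fix $p\ge2$ and $\beta\ne0$, and let $0<1-\alpha_n=o(1/n)$. The rejection
probability tends to $\Pr(|g|^2\tan^2\varphi>\chi^2_{p-1,\eta})$. Here
$g\sim N_p(0,\I)$, $\varphi$ is the angle between $g$ and the first axis, and
$\chi^2_{p-1,\eta}$ is the upper $\eta$-quantile.
\label{proptwo}
\end{proposition}
Take $\eta=0.05$. In (a), the limit approaches $0.963$ for $\alpha=0.9$ as
$\delta\uparrow8$, and it is $0.998$ for $\alpha=0.99$ and $\delta=10$. Both
weights are on the grid of \citet{ye2010}. In (b) with $p=3$, $\cos\varphi$ is
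uniform and independent of $|g|$. With $b=\chi^2_{2,0.05}$, the limit is then
\[
\E\frac{|g|}{\sqrt{|g|^2+b}}
=e^{b/2}\{\Pr(\chi_3^2>b)-b\Pr(\chi_1^2>b)\}\approx0.518 .
\]

\section{Discussion}

All weights in $(0,1)$ define the same population subspace, but this does not
make their tests or estimates interchangeable. The limit theorem of
\citet{ye2010} is not contradicted by our results. They show that it is not
uniform in the weight, and they locate the boundary at
$1-\alpha\sim p/(n\kappa_s)$. Corollary~\ref{cordim} and
Theorem~\ref{thmest}(b) need a search that reaches this region. They do not
apply to a grid held fixed while $n/p\to\infty$, although
Proposition~\ref{proptwo}(a) shows that a fixed grid can fail when the signal is
weak.

Several cases are not settled here: the boundary values $\tau_0\kappa_s=1$ and
$c=c_*$, sample sizes below those in the theorems, estimation with $s=1$ and
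$n=o(p^{5/3})$, and nonnormal predictors. The exponent $5/3$ comes from the
plug-in estimate of $T_2$, and another calibration may have another exponent.
Finally, Proposition~\ref{proprepair} repairs the estimate only. We do not claim
that the smallest $p$-value over the trimmed range is itself a valid $p$-value.

\section*{Appendix}

\noindent
{\bf Derivation of (\ref{what}):}
The estimated covariance of the raw moments in \citet{ye2010} is the average
outer product of the vector that stacks, over $h$,
\[
H1_{\{h_i=h\}}\big(\x_i\x_i'-\overline{(\x\x')}_h\big),\qquad
H1_{\{h_i=h\}}(\x_i-\bar\x_h),\qquad \x_i-\bar\x .
\]
Their derivative matrix and the standardization turn this vector into
\[
H1_{\{h_i=h\}}(\hz_i\hz_i'-B_h)-\bar\z_h\hz_i'-\hz_i\bar\z_h',\qquad
H1_{\{h_i=h\}}(\hz_i-\bar\z_h),
\]
apart from a term that does not depend on $h$. Their centering and weighting of
the slices, followed by an orthogonal change of the slice index, form the
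contrasts $H^{-1}\sum_hu_k(h)(\cdot)$. This gives $Y_i$ and $X_i$. The remaining,
constant, combination of slices vanishes both here and in the candidate matrix.

\vspace{0.3cm}
The next lemma contains the probability estimates needed for Sections~3 and~4.
Let $D^\circ$ be obtained from $D$ by keeping only the leading $d\times d$ block
of each $D_k$ and setting the other entries to zero.
\begin{lemma}
Under (A1)--(A3):

\noindent
(a) $D^\circ(D^\circ)'/n=M_2+o_p(1)$, $\|D-D^\circ\|=O_p(\sqrt p)$,
$\|D-D^\circ\|_F^2=Kp^2+O_p(p)$, and $\tr D_k=O_p(\sqrt n)$.

\noindent
(b) $AA'/n=M_1+o_p(1)$, $\|P_0A\|=O_p(1)$, and $\|(\I-P_1)A\|=O_p(\sqrt p)$. The
$q$ smallest eigenvalues of $A'A$ are $p+o_p(p)$. Their sum is at most
$qp+\sqrt{2qp}\,\xi_n$, where $\xi_n\to N(0,1)$ in law.

\noindent
(c) $p\le m=O_p(p+\log n)$, $\av{|\hz_i|^4}=p^2+O_p(p)$,
$\av{|\hz_i|^8}=p^4\{1+o_p(1)\}$, and
$n^{-2}\sum_{i\ne l}(\hz_i'\hz_l)^4=O_p(p^2)$.
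\label{lemsample}
\end{lemma}

\noindent
{\bf Proof of Lemma \ref{lemsample}:}
The sample and population slices differ in $o_p(n)$ observations. Hence the
slice moments of the first $d$ coordinates converge. Given the responses, the
$P_0\z_i$ are independent and centered by (A2), and their conditional second
moments have a bounded expectation. The order of the Gram--Schmidt steps then
gives $\|P_0A\|=O_p(1)$.

Now condition on the responses and the first $d$ predictors. The standardized
data matrix is $(\hat Z_1,\sqrt n\,V)$. Here $V$ is a uniform frame of $p'=p-d$
vectors in the orthogonal complement $\mathcal N$ of the constant vector and the
columns of $\hat Z_1$. Its dimension is $n'=n-1-d$. In orthonormal coordinates
on $\mathcal N$, the projection $\Pi=VV'$ satisfies $\E\Pi=(p'/n')\I$ and
\begin{equation}
\E\,\Pi_{ab}\Pi_{ce}=\beta_1\delta_{ab}\delta_{ce}
+\beta_2(\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc}),
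\label{haar}
\end{equation}
\[
\beta_2=\frac{p'(n'-p')}{n'(n'-1)(n'+2)},\qquad
\beta_1=\frac{p'^2}{n'^2}-\frac{2\beta_2}{n'} .
\]
Invariance forces this form, and $\tr\Pi=\tr\Pi^2=p'$ determines the constants.
In particular, ${\rm Var}\{\tr(C\Pi)\}\le2\beta_2\|C\|_F^2$ for symmetric $C$.

(a) Let $C={\rm diag}(u_{1k},\ldots,u_{nk})$. Its compression $\tilde C$ to
$\mathcal N$ has $\tr\tilde C=O(1)$ and $\tr\tilde C^2=n+O(1)$. The off-diagonal
block $\hat Z_1'CV$ of $D_k$ has expected squared Frobenius norm $O(p)$. The
lower block is $\sqrt n\,V'CV$, and $\tr(C\Pi)=O_p(1)$.

For a fixed unit vector $v$, $Vv$ is uniform on the sphere of $\mathcal N$. On
that sphere $\theta\mapsto\theta'C\theta$ is $2\sqrt K$-Lipschitz with mean
$O(1/n)$. Concentration on the sphere and a $1/4$-net of at most $9^p$ vectors
$v$ give $\|V'CV\|=O_p(\sqrt{p/n})$.

For $f=\|V'CV\|_F^2$, formula (\ref{haar}) gives
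\[
n\E f=n\{(\beta_1+\beta_2)\tr\tilde C^2+\beta_2(\tr\tilde C)^2\}=p^2+O(p).
\]
The Poincar\'e inequality on $SO(n')$ states that
${\rm Var}f\le O(1/n')\E|\nabla f|^2$ \citep[Chapter 5]{meckes2019}. Since
$|\nabla f|^2\le16Kf$, we obtain ${\rm Var}(nf)=O(p^2)$. This proves (a).

(b) Let $\mathbf u$ be the matrix with rows $u_i'$, and let $A^\circ$ consist of
the first $d$ rows of $A$. The other rows form $V'\mathbf u$. The entries of
$\mathbf u'\Pi\mathbf u$ have variance $O(p)$, and its mean is
$(p'/n')\{n\I-(A^\circ)'A^\circ\}$. Hence $\|V'\mathbf u\|=O_p(\sqrt p)$ and
\[
A'A=(1-p'/n')A'P_1A+p\I+O_p(\sqrt p).
\]
The matrix $A'P_1A$ has $r$ eigenvalues of order $n$, and the others are zero.
This gives all assertions except the last.

Let $J$ be an orthonormal basis of the kernel of $P_1A$. The sum of the $q$
smallest eigenvalues is at most $\|AJ\|_F^2=\|V'\mathbf uJ\|_F^2+O_p(1)$. The
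projections of the columns of $\mathbf uJ$ on $\mathcal N$ have Gram matrix
$n\I+O_p(1)$. So, up to a factor $1+O_p(1/n)$, $\|V'\mathbf uJ\|_F^2$ has the law
of $n\tr\{W_1(W_1+W_2)^{-1}\}$, where $W_1,W_2$ are independent $q\times q$
Wishart matrices with $p'$ and $n'-p'$ degrees of freedom. This is
$\chi^2_{qp'}\{1+O_p(n^{-1/2})\}$, and $p/\sqrt n=o(\sqrt p)$.

(c) Unconditionally, $(\hz_i'\hz_l/n)$ is a uniform projection of rank $p$ in
the complement of the constant vector. Thus $|\hz_i|^2/(n-1)$ has the
${\rm Beta}(p/2,(n-1-p)/2)$ law, and $\av{|\hz_i|^2}=p$. The first three claims
follow from the moments of this law, concentration on the sphere and a union
bound. The vector $(\hz_1'\hz_l)_{l\ge2}$ has sum $-|\hz_1|^2$ and squared norm
at most $n|\hz_1|^2$. Its law is invariant under rotations that fix the constant
vector. Therefore
$\E(\hz_1'\hz_2)^4=O(\E|\hz_1|^8/n^4+\E|\hz_1|^4)=O(p^2)$.

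\vspace{0.3cm}
\noindent
{\bf A convention:}
For each $\varepsilon>0$, the bounds of Lemma~\ref{lemsample} hold with
nonrandom constants and nonrandom null sequences on events of probability at
least $1-\varepsilon$ for large $n$. These events do not involve $t$. Through the
proof of Proposition~\ref{proprepair}(a), we argue for an arbitrary sequence of
samples from these events. We may therefore write $O$ and $o$, let $t$ depend on
the data, and pass to subsequences along which $\tau$ converges in $[0,\infty]$.

\vspace{0.3cm}
\noindent
{\bf Proof of Lemma \ref{lemweights}:}
Since $\av{\hz_i\hz_i'}=\I$, we have $|a_k|^2\le n$, $0\le B_h\le H\I$ and
$|\bar\z_h|^2\le H$. Let $S_h=B_h-\bar\z_h\bar\z_h'$. From
$B_h=\I+n^{-1/2}\sum_ku_k(h)D_k$ and Lemma~\ref{lemsample}(a),
\begin{equation}
\tr S_h=p+O(1),\qquad \|S_h-\I\|_F^2=o(p),\qquad \av{X_i'X_i}=p\I+O(1).
\label{slices}
\end{equation}
The first terms of the $Y_{ik}$ contribute $K\av{|\hz_i|^4}+O(p)$ to
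$\av{\|Y_i\|_F^2}$, and the second terms contribute $O(p)$. Their cross products
are bounded by a constant times
$\sum_k\av{|\hz_i|^2|a_k'\hz_i|}/\sqrt n+\sqrt p$, which is $O(p)$ by the
Cauchy--Schwarz inequality. Also $\av{|\hz_i|^2(v'\hz_i)^2}\le m$ for every unit
$v$. Thus, uniformly over unit vectors $v$ and $w$,
\begin{equation}
\begin{gathered}
\av{\|Y_i\|_F^2}=Kp^2+O(p),\qquad \av{|X_i'v|^2}\le K,\\
\av{|Y_i'v|^2}+\av{|Y_iw|^2}=O(m).
\end{gathered}
\label{ybounds}
\end{equation}
Now
\[
T_1=\av{\|\Psi_i\|_F^2}-\av{\|(\I-Q)\Psi_iR\|_F^2}-\sum_{l\le j}\av{|\Psi_iw_l|^2}.
\]
By (\ref{slices}) and (\ref{ybounds}), the first term is $tKp^2+Kp+O(1+tp)$ and
the second is $O(1+tm)$. Moreover,
\[
\av{|\Psi_iw_l|^2}=p|w_l^A|^2+O\big(1+tm+|w_l^A||w_l^D|\sqrt{tmp}\big).
\]
This proves (\ref{tone}). The remainder is $o(p+tn)$ because $m=o(n)$.

For (\ref{ttwo}), let $\bX$, $\bY$ and $\bZ$ have as their $i$th rows $n^{-1/2}$
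times the vectorizations of $Q(0,X_i)R$, $Q(Y_i,0)R$ and
$u_i'\otimes\hz_i\hz_i'$. Then $T_2=\|\sqrt t\,\bY+\bX\|_4^4$, where
$\|\cdot\|_4$ is the Schatten norm. The matrix $\bX$ has rank at most $pK$ and
norm at most $\sqrt K$. By (\ref{slices}),
\[
\|\bX\|_4^4=H^{-2}\sum_{h,g}\{u(h)'(\I-F)u(g)\}^2\tr(QS_hQS_g)
=p\|\I-F\|_F^2+o(p).
\]

Centering within slices is an orthogonal projection. So $\bY$ is $\bZ$
multiplied on both sides by contractions, plus a matrix of rank at most $p$ and
norm at most $2\sqrt K$. The diagonal entries of $\bZ\bZ'$ are $K|\hz_i|^4/n$.
Its off-diagonal part has Frobenius norm $O(p)$ by Lemma~\ref{lemsample}(c).
It follows that
\begin{equation}
\|\bY\|_4^4\le\{1+o(1)\}K^2p^4/n+O(p^2),
\label{yfour}
\end{equation}
and that the $pK$ largest squared singular values of $\bY$ have sum
$O(pm^2/n+p^{3/2})$.

If $\tau$ is bounded and $n/p^2$ is bounded away from zero, (\ref{yfour}) gives
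$\|\sqrt t\,\bY\|_4=O(1)$, and (\ref{ttwo}) follows. It remains to treat
$n=o(p^2)$, where $m=O(p)$. By (\ref{ybounds}),
\[
\|\bY\|_4^4\ge\|\bY\|_F^4/n=\{Kp^2+O(p)\}^2/n,
\]
so $\|\bY\|_4^4\sim K^2p^4/n$. The rank and norm bounds for $\bX$ give
\[
t\|\bY\bX'\|_F^2+t\|\bY'\bX\|_F^2=t\,O(p^3/n+p^{3/2})
=o(tp^{5/2}/\sqrt n)=o(p+t^2p^4/n).
\]
Hence all cross terms in
$T_2=\|t\bY\bY'+\bX\bX'+\sqrt t\,(\bY\bX'+\bX\bY')\|_F^2$ are negligible, which
proves (\ref{ttwo}).

\vspace{0.3cm}
\noindent
{\bf Proof of Lemma \ref{lemspectrum}:}
The expansion of $AA'$ is Lemma~\ref{lemsample}(b), and its remainder has rank
at most $q$. Let $P_L$ project on the range of $L$. We have
$\|(\I-P_L)P_1A\|\le\|(\I-P_L)A\|+\|(\I-P_1)A\|=O(\sqrt p)$, while the $r$
singular values of $P_1A$ are of order $\sqrt n$. Together with $\|P_0A\|=O(1)$,
this gives
\begin{equation}
\|(\I-P_L)P_1\|=O(\sqrt{p/n}),\qquad
\|NP_\gamma\|=O(\varepsilon_n),\quad \varepsilon_n=\sqrt{p/n}+p^{-1/2}.
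\label{angles}
\end{equation}
Also $DD'/n=M_2+o(1)$. For any projection $\tilde Q$ of bounded corank,
Lemma~\ref{lemsample}(a) therefore gives
\begin{equation}
\|\tilde QD\|_F^2=Kp^2+n\tr(\tilde QM_2)+o(n).
\label{qd}
\end{equation}

(a) Here $\|G-L\|=O(p)$, so $\|Q_rG\|=\lambda_{r+1}=O(p)$ and $\|Q_rL\|=O(p)$.
The nonzero eigenvalues of $L$ are of order $n$. Hence
\begin{equation}
\|Q_rP_L\|=O(p/n),\qquad \|Q_rLQ_r\|=O(p^2/n)=o(p).
\label{large}
\end{equation}
With (\ref{angles}), this proves the two matrix expansions.

For $l\le r$, we have $|w_l^D|^2=t|D'v_l|^2/\lambda_l=O(p/n)$. For $r<l\le j$,
the number $\theta=\lambda_l/p$ is bounded away from zero, and
$(N+\tau_0M_0)v_l=\theta v_l+o(1)$. Applying $N$ gives
$Nv_l=\theta Nv_l+o(1)$. Therefore
\[
|w_l^A|^2=v_l'AA'v_l/\lambda_l=|Nv_l|^2/\theta+o(1)=|Nv_l|^2+o(1).
\]
Consequently $\tr(QAA')/p$ and $\tr(\I-F)$ both equal
$q-\sum_{r<l\le j}|Nv_l|^2+o(1)$. Subtract (\ref{tone}) from
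$\Lambda_j=\tr(QAA')+t\|QD\|_F^2$ and use (\ref{qd}). Since $QP_1=o(1)$, the
result is (\ref{excess}).

(b) Let $P^\circ$ project on the sum of $\cS_0$ and the range of $L$. By
(\ref{angles}), $P^\circ=P_\gamma+o(1)$. As $p=o(tn)$,
\[
G/(tn)=L/(tn)+P^\circ M_2P^\circ+o(1).
\]
The main term is supported on the range of $P^\circ$. Its $d$th eigenvalue is
bounded away from zero, by (A2) and the boundedness of $t$. Thus
$\hat P(\alpha)=P_\gamma+o(1)$.

Let $\I-\tilde Q$ project on the range of $L$ together with $s-1$ leading
eigenvectors of $M_0$. By (\ref{qd}),
$\Lambda_{d-1}\le\tr(\tilde QG)=tKp^2+tn\{\kappa_s+o(1)\}$. By (\ref{tone}),
$T_1=tKp^2+o(tn)$. This proves the bound on $\Delta_{d-1}$.

\vspace{0.3cm}
\noindent
{\bf Proof of Theorem \ref{thmsize}:}
(a) By Lemma~\ref{lemspectrum}(a), the limits of
$\lambda_{r+1}/p,\ldots,\lambda_{K+s}/p$ are $q$ ones and the $s$ numbers
$\tau_0\kappa_l$. The smallest is $\tau_0\kappa_s<1$. So $Nv_{K+s}\to0$ and
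$v_{K+s}'M_0v_{K+s}\to\kappa_s$. For $r\le j<K+s$ this vector lies in the range
of $Q_j$, and (\ref{excess}) gives $\Delta_j\ge p\{\tau_0\kappa_s+o(1)\}$.

For $j<r$, we have $\Lambda_j\ge\lambda_r+\Lambda_r$ with $\lambda_r$ of order
$n$, while $T_1$ changes by $O(p)$. So the same lower bound holds. In both cases
$T_2=O(p+p^6/n^3)=o(p^2)$. Satterthwaite's law and the weighted chi-squared law
both have mean $T_1$ and variance $2T_2$. By Chebyshev's inequality, either
$p$-value is at most $2T_2/\Delta_j^2\to0$.

(b) For $r<l\le d$ we now have $\lambda_l/p\to\tau_0\kappa_{l-r}>1$. Since $N$
commutes with $AA'$,
\[
(\lambda_l\I-AA')Nv_l=tNDD'v_l .
\]
By (\ref{angles}) and Lemma~\ref{lemsample}(a),
$\|ND\|=O(\sqrt n\,\varepsilon_n)$. Hence $|Nv_l|=O(\varepsilon_n)$, and
(\ref{large}) gives $|w_l^A|=O(\varepsilon_n)$. For $l\le r$ we found
$|w_l^D|=O(\varepsilon_n)$. Thus, for $j=d$,
\[
\omega=O(\varepsilon_n),\qquad \tr F=r+O(\varepsilon_n^2),\qquad
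\|\I-F\|_F^2\to q .
\]
Since $p\varepsilon_n^2=O(1+tm)$, Lemma~\ref{lemweights} yields
\[
T_1=tKp^2+qp+O(1+tm),\qquad T_2\sim qp+K^2t^2p^4/n .
\]

Let $Q^\circ=\I-P^\circ$, with $P^\circ$ as in the previous proof. By
(\ref{angles}), $Q^\circ D^\circ$ has norm $O(\sqrt p)$, and its rank is at most
$d$. Its inner product with $D-D^\circ$ is therefore $O(p)$, and
$\|Q^\circ D\|_F^2\le Kp^2+O(p)$. As $Q^\circ L=0$, Lemma~\ref{lemsample}(b)
gives
\[
\Lambda_d\le\tr(Q^\circ G)\le qp+\sqrt{2qp}\,\xi_n+tKp^2+O(tp).
\]
So $\Delta_d\le\sqrt{2qp}\,\xi_n+O(1+tm)$.

The last remainder is $o(\sqrt{T_2})$. Indeed, $t\log n\to0$;
$tp=o(tp^2/\sqrt n)$ if $n=o(p^2)$; and $tp=O(1)$ if $n/p^2$ is bounded away
from zero. Therefore
\[
\Delta_d/\sqrt{2T_2}\le\{1+o(1)\}\max(\xi_n,0)+o(1).
\]
Finally $\nu=T_1^2/T_2\to\infty$, so rejection requires
$\Delta_d/\sqrt{2T_2}\ge z_\eta+o(1)$. Since $z_\eta>0$, the result follows.

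\vspace{0.3cm}
\noindent
{\bf Proof of Theorem \ref{thmest}:}
Take $j=d-1$, and drop this subscript.

{\it Step 1: the $p$-value.} Put $x=\max(\Delta,0)/T_1$ and
$Z=\nu x^2/4=\max(\Delta,0)^2/(4T_2)$. We claim that
\begin{equation}
\frac{Z}{1+x}\le-\log\pv\le Z+O\{\log p+\log(1+Z)\}.
\label{logp}
\end{equation}
Let $I(x)=\nu\{x-\log(1+x)\}/2$, which lies between $Z/(1+x)$ and $Z$. Chernoff's
bound is $\pv\le e^{-I(x)}$. For $\nu\ge1$, the logarithmic derivative of the
$\chi^2_\nu$ density is at least $-1$ on $[1,\infty)$. So $\pv$ is at least the
density at $\nu(1+x)$. By Stirling's formula, this is at least a constant times
$e^{-I(x)}/\{(1+x)\sqrt\nu\}$. As $1\le\nu\le Kp(p+1)$ and $x\le2\sqrt Z$,
(\ref{logp}) follows.

{\it Step 2: the removed directions.} Suppose that $\tau\to\tau_0<\infty$. Let
$\ell$ be the number of $l\le s-1$ with $\tau_0\kappa_l>1$, and put
$\rho_\ell=\kappa_{\ell+1}+\cdots+\kappa_s$. By Lemma~\ref{lemspectrum}(a), for
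$1\le l\le\ell$ we have $v_{r+l}'M_0v_{r+l}\to\kappa_l$ and $w_{r+l}^A\to0$. So
$F$ is within $o(1)$ of a matrix of rank at most $d-1-\ell$, and
\begin{equation}
\begin{gathered}
\tr(QM_0)=\rho_\ell-\sum_{r+\ell<l<d}v_l'M_0v_l+o(1),\\
\|\I-F\|_F^2\ge H-d+\ell-o(1).
\end{gathered}
\label{removed}
\end{equation}
For $r+\ell<l<d$ we have $\lambda_l/p\to1$, because $q\ge s$. Call
$\tau_0\in(0,\infty)$ {\it regular} if no $\tau_0\kappa_l$ equals one. For
regular $\tau_0$, and for $\tau_0=0$, these $v_l$ satisfy $|Nv_l|\to1$. Then
$\tr(QM_0)\to\rho_\ell$ and $\tr(\I-F)\to H-d+\ell$. Since $0\le F\le\I$, also
$\|\I-F\|_F^2\to H-d+\ell$.

{\it Step 3: the limiting criterion for $c<\infty$.} Let $b_n=n^3/(4K^2p^4)$, so
that $\log p=o(b_n)$. Define
\[
g(\tau_0)=\frac{\rho_\ell^2}{1+(H-d+\ell)c^3/(K\tau_0)^2}
\quad(0<\tau_0<\infty),\qquad g(\infty)=\kappa_s^2 .
\]
For $0<\tau_0<\infty$, (\ref{ttwo}) and (\ref{excess}) give
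\begin{equation}
\frac{Z}{b_n}=\frac{\{\tr(QM_0)\}^2}{1+\|\I-F\|_F^2\,c^3/(K\tau_0)^2}+o(1),
\label{zb}
\end{equation}
and (\ref{tone}) gives $x=O(n/p^2)\to0$. For $\tau_0=\infty$, (\ref{ttwo}) and
Lemma~\ref{lemspectrum}(b) give $Z/b_n\le\kappa_s^2+o(1)$. By Steps 1 and 2,
\begin{equation}
\limsup\,(-\log\pv)/b_n\le g(\tau_0)\qquad(0<\tau_0\le\infty),
\label{upper}
\end{equation}
with convergence to $g(\tau_0)$ if $\tau_0$ is regular.

The function $g$ is continuous and nondecreasing on each interval
$(1/\kappa_\ell,1/\kappa_{\ell+1}]$, $0\le\ell\le s-2$, where $1/\kappa_0$ means
zero. Its supremum over their union is
\[
g_*=\max_{0\le\ell\le s-2}\
\frac{\rho_\ell^2}{1+(H-d+\ell)c^3\kappa_{\ell+1}^2/K^2}\ ,
\]
with $g_*=0$ if $s=1$. An empty interval does not affect this maximum, because
its term is smaller than the preceding one. On $(1/\kappa_{s-1},\infty)$ we have
$g\le\kappa_s^2$, strictly if $c>0$, and $g(\tau_0)\to\kappa_s^2$ as
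$\tau_0\to\infty$. By (\ref{cstar}), $g_*>\kappa_s^2$ if $c<c_*$, and
$g_*<\kappa_s^2$ if $c>c_*$. Every fixed regular value of $\tau$ belongs to the
search range for large $n$. Hence
\begin{equation}
\liminf\,\{-\log\pv(\hat\alpha)\}/b_n\ge\max(g_*,\kappa_s^2).
\label{lower}
\end{equation}

{\it Step 4: the selected weight.} Pass to a subsequence along which the value
of $\tau$ at $\hat\alpha$ tends to some $\tau_0\in[0,\infty]$.

Let $c_*<c<\infty$. Then (\ref{upper}) and (\ref{lower}) exclude
$0<\tau_0<\infty$. If $\tau_0=0$, then $\Delta=o(p)$ and $T_2\ge\{1-o(1)\}p$. So
$Z=o(p)=o(b_n)$, which also contradicts (\ref{lower}). Thus $\tau_0=\infty$, and
Lemma~\ref{lemspectrum}(b) gives consistency.

Let $c=\infty$. At a fixed $\tau>1/\kappa_s$ we have $\Delta\sim p\tau\kappa_s$,
$T_2\sim qp$ and $T_1\ge\{1-o(1)\}p$. By (\ref{logp}),
\[
\liminf\,\{-\log\pv(\hat\alpha)\}/p\ge
\frac{\tau^2\kappa_s^2}{4q(1+\tau\kappa_s)}\ ,
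\]
and the right side is unbounded in $\tau$. If $\tau_0$ were finite, then at
$\hat\alpha$ we would have $\Delta=O(p)$ and $T_2\ge\{1-o(1)\}p$, so that
$-\log\pv(\hat\alpha)=O(p)$. Hence $\tau_0=\infty$ again. This proves (a).

Let $c<c_*$, so that $s\ge2$. By (\ref{upper}) and (\ref{lower}),
$\tau_0\le1/\kappa_{s-1}$, and so $r+\ell<d-1$. If $\tau_0=0$, Step 2 gives
$|Nv_{d-1}|\to1$. If $\tau_0>0$, then $g(\tau_0)\le g_*$. So (\ref{removed}),
(\ref{zb}) and (\ref{lower}) force $v_{d-1}'M_0v_{d-1}\to0$. As
$\lambda_{d-1}/p\to1$, the eigenvalue equation gives $v_{d-1}=Nv_{d-1}+o(1)$. In
both cases $P_\gamma v_{d-1}\to0$ by (\ref{angles}). This proves (b).

\vspace{0.3cm}
\noindent
{\bf Proof of Proposition \ref{proprepair}:}
(a) Along any sequence of weights in the stated range, $t$ is bounded and
$\tau\ge\delta_nn/p\to\infty$. Apply Lemma~\ref{lemspectrum}(b).

(b) Let $P_Z$ project on the span of $\z_1,\ldots,\z_n$. The likelihood depends
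on $\gamma$ only through $P_Z\gamma$. Obtain $\tilde\gamma$ from $\gamma$ by an
independent uniform rotation of the orthogonal complement of that span. Then
$\tilde\gamma$ and $\gamma$ have the same joint law with the data, and
\[
\gamma'\tilde\gamma=\gamma'P_Z\gamma+o_p(1)=(n/p)\I+o_p(1).
\]
A consistent estimator would approach both $P_\gamma$ and $P_{\tilde\gamma}$,
which is impossible for $n/p\le1/2$.

\vspace{0.3cm}
\noindent
{\bf Proof of Proposition \ref{propmodel}:}
The response is continuous. It is unchanged by the maps $z_2\mapsto-z_2$ and
$(z_1,\epsilon)\mapsto(-z_1,-\epsilon)$. Hence $\E(z_1|y)=\E(z_2|y)=0$, and
$\E(\z\z'|y)$ is diagonal. Since $y$ increases in $z_3$ and in $z_2^2$, both
$\E(z_31_{\{y>a\}})$ and $\E\{(z_2^2-1)1_{\{y>a\}}\}$ are positive for every $a$.
It remains to show that $\E\{(z_1^2-1)1_{\{y>a\}}\}\ne0$ at some slice boundary.

Let $f$ be the density of $y$ after the probability measure is weighted by
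$z_1^2$. The weighting changes the law of $z_1^2$ from $\chi_1^2$ to $\chi_3^2$.
So it changes the characteristic function of $2z_1\epsilon$ from
$(1+4\theta^2)^{-1/2}$ to $(1+4\theta^2)^{-3/2}$. The original density of $y$ is
therefore $f-4f''$, and
\[
\E\{(z_1^2-1)1_{\{y>a\}}\}=-4f'(a).
\]
Under the weighted measure, $2z_1\epsilon$ is distributed as the difference of
two independent $\chi_3^2$ variables, which has a log-concave density. The
convolution of a log-concave density with a unimodal one is unimodal
\citep{ibragimov1956}. Hence $2z_1\epsilon+z_2^2$ has a unimodal density $f_0$,
say with mode $x_0$. With $\phi$ the standard normal density,
\[
\frac{f'(a)}{\phi(a-x_0)}=\int e^{a(x-x_0)}e^{(x_0^2-x^2)/2}\,df_0(x).
\]
The right side is strictly decreasing in $a$. So $f'$ has at most one zero,
while there are $H-1\ge3$ slice boundaries.

\vspace{0.3cm}
\noindent
{\bf Proof of Proposition \ref{proptwo}:}
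Here $K=1$ and $u_i=\pm1$, with $u_i=1$ in the upper slice. Write $a$ for the
single column of $A$ and $e_1$ for the first coordinate vector.

(a) Fix $p$. When $\beta=0$, $D$ and $a$ equal
$n^{-1/2}\sum_i{\rm sign}(y_i)(\z_i\z_i'-\I)$ and
$n^{-1/2}\sum_i{\rm sign}(y_i)\z_i$ up to $o_p(1)$. The score for $\beta$ is
$yz_1^2$, and the stated sequence is contiguous. By Le Cam's third lemma,
$(D,a)$ converges in law to
\[
D=\sqrt{\delta p}\,e_1e_1'+W,\qquad a\sim N_p(0,\I).
\]
Here $W$ is symmetric and independent of $a$, with independent $N(0,1)$ entries
above the diagonal and $N(0,2)$ entries on it. The shift is
$\sqrt n\beta\cdot2\sqrt{2/\pi}=\sqrt{\delta p}$. The empirical covariance of the
$\Psi_i$ tends to the covariance of $(\sqrt t\,W,a)$. The largest eigenvalue of
the limiting $G$ is simple almost surely. By continuous mapping, we may
calculate in this limit and then let $p\to\infty$.

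The spectral distribution of $D/\sqrt p$ tends to the semicircle law on
$[-2,2]$. Its norm tends to $2$ if $\delta\le1$, and to
$\sqrt\delta+1/\sqrt\delta$ otherwise \citep{benaych2011}. Since $t<1/2$ and
$\delta<(1-t)/t$, the limit of $t\|D\|^2/p$ is less than $\theta_0=1/(1-t)$. As
$a$ is independent of $D$, for $\theta$ near $\theta_0$ we have, in probability,
\[
a'(\theta p\I-tD^2)^{-1}a\to\psi(\theta)=\frac{1-\sqrt{1-4t/\theta}}{2t}\ ,
\]
together with the derivatives in $\theta$. Now $\psi(\theta_0)=1$ and
$-1/\psi'(\theta_0)=\theta_0^2(1-2t)$. The eigenvalue equation for
$G=tD^2+aa'$, with $v_1\propto(\lambda_1\I-tD^2)^{-1}a$, gives
\[
\frac{\lambda_1}p\to\frac1{1-t}\ ,\qquad
|w_1^A|^2=\frac{(a'v_1)^2}{\lambda_1}\to\frac{1-2t}{1-t}\ .
\]
Hence $t|w_1^D|^2+|w_1^A|^2\to1-t$. Subtracting the left and right projections
from the total variance,
\begin{align*}
T_1&=\{tp(p+1)+p\}-tp-p\,(t|w_1^D|^2+|w_1^A|^2)+O(1)\\
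&=tp^2+tp+o_p(p).
\end{align*}
The covariance of $(\sqrt t\,W,a)$ has nonzero eigenvalues $2t$ and $1$, with
multiplicities $p(p+1)/2$ and $p$. It is compressed to a subspace of codimension
$O(p)$, so $T_2=2t^2p^2+O(p)$ by interlacing. Also
$\|D\|_F^2=p^2+p+\delta p+2p\xi$, where $\xi\to N(0,1)$ in law. Since
$\Lambda_1=|a|^2+t\|D\|_F^2-\lambda_1$,
\[
\frac{\Delta_1}{\sqrt{2T_2}}=\xi+\frac\delta2-\frac1{2(1-t)}+o_p(1).
\]
As $\nu\to\infty$, this proves (a).

(b) Now $D/\sqrt n\to\rho\,e_1e_1'$ with $\rho\ne0$, because $y$ is monotone in
$z_1^2$. The signs of the predictors are independent of the responses and of the
absolute values of the predictors. The conditional central limit theorem thus
gives $a\to N_p(0,\I)$ in law. Let $\theta=tn\rho^2\to0$, and let $\varphi$ be
the angle between $a$ and $e_1$. Then $G=aa'+\theta\{e_1e_1'+o_p(1)\}$, and
first-order perturbation gives
\[
\Lambda_1=\theta\{\sin^2\varphi+o_p(1)\},\qquad
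1-F=\frac{t|Dv_1|^2}{\lambda_1}
=\theta\left\{\frac{\cos^2\varphi}{|a|^2}+o_p(1)\right\}.
\]
In (\ref{what}), the part $\sqrt t\,Y_i$ is negligible because $t=o(\theta)$. The
part $X_i$ alone gives the nonzero eigenvalues of $(1-F)Q\av{X_iX_i'}Q$, and
$\av{X_iX_i'}\to\I$. So $\hat W/\theta$ has $p-1$ eigenvalues equal to
$\cos^2\varphi/|a|^2+o_p(1)$, and the others are $o_p(1)$. Consequently
$\nu\to p-1$ and $\nu\Lambda_1/T_1=|a|^2\tan^2\varphi+o_p(1)$, which proves (b).

\end{document}
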